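\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\prob{\mathbb P}
\def\E{\mathbb E}
\def\ind{\mathbb I}
\def\naturals{\mathbb N}
\def\cX{\mathcal X}
\def\bp{\overline p}
\def\Var{{\rm Var}}

\title{\bf Readable Flow Counters at the Optimal Rate\\ with Constant Amortized Bit-Probe Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A per-flow counter should use little memory and few memory accesses per packet. In counter braids and other locally updatable source codes these goals compete: the update cost grows as the rate approaches the entropy.

We show that this tradeoff can disappear when counts only increase and the cost is averaged over the measurement epoch. Let the flow sizes be iid, with a known non-increasing distribution on $\{0,1,2,\dots\}$ whose tail is bounded by a power law of exponent larger than one. We construct randomized counters whose rate \emph{equals} the entropy and which read and write a constant number of \emph{bits} per packet, in the expected amortized sense. The packet order is arbitrary but independent of the random seed, and every count can be read at any time. Without monotonicity, the construction achieves the entropy of the distribution defined by the least concave majorant. No counter that is readable at all times does better. Only memory accesses are charged; computation is not.
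\end{abstract}

\section{Introduction}

This paper addresses the question behind the counter braids of Lu, Montanari and Prabhakar \cite{LMP}: can flow sizes be stored at their entropy if each packet may cause only a few memory operations?

\medskip
\noindent{\bf Background.} A router sees an interleaved stream of packets from $n$ flows and must count the packets of each flow. Fast memory is scarce, and so are accesses to it. A plain array of counters is cheap to update but wastes space when flow sizes are heavy-tailed. A standard source code wastes no space, but one packet may change the entire codeword.

\medskip
\noindent{\bf Counter braids.} It is shown in \cite{LMP} that a sparse network of small registers achieves any rate $H+\epsilon$ above the entropy $H$. The degree and the register capacity are chosen after $\epsilon$ and grow as $\epsilon\to0$. The counts are recovered jointly at the end of the epoch. Message passing decoders are studied in \cite{CB,RG}.

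Some growth of the cost is to be expected. Binary linear codes need average degree $\Omega(\log(1/\epsilon))$ to come within $\epsilon$ of the entropy of a biased coin \cite{Gallager,SU}.

\medskip
\noindent{\bf Locally updatable codes.} The nonlinear codes of Montanari and Mossel \cite{MM} reach the entropy for a dense set of sources, with few code bits changing per update. This does not bound the number of bits that must be read to find the change. Local reading is studied in \cite{MCW}, and together with local updating in \cite{CSW,VT,VCT}. Vatedka and Tchamkerten \cite{VT} achieve rate $H+\epsilon$ with an average number of bit accesses that is independent of $n$ but diverges as $\epsilon\to0$.

In the word model, Li, Liang, Yu and Zhou \cite{LLYZ} maintain an array over a constant alphabet within $n/{\rm polylog}\,n$ bits of its entropy, using ${\rm poly}(\log\log n)$ time per operation. Blelloch, Hu, Kuszmaul, Li and Zhou \cite{BHKLZ} obtain constant time, with a multiplicative overhead $1+O(\log\log n/\log n)$ and an additive overhead $n/{\rm polylog}\,n$. Each word access in these structures touches $\Omega(\log n)$ bits.

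\medskip
\noindent{\bf This paper.} We prove that, for non-increasing flow size distributions with tail exponent above one, rate exactly $H$ is achievable with $O(1)$ bit accesses per packet, in expectation and amortized over the epoch. When $n$ is a power of two, the memory need only exceed the ideal code length of the final counts by $2\log n$ bits. For distributions that are not monotone, we determine the optimal rate of counters that can be read at all times, and achieve it at constant amortized cost too.

The works \cite{VT,LLYZ,BHKLZ} allow arbitrary updates, and \cite{LLYZ,BHKLZ} also account for computation. We allow only increments and count only memory accesses. A few individual packets are expensive, and our constants are far too large for practical use.

A small example conveys the idea. Suppose two flows have counts $1$ and $3$. The outcomes $(1,3)$ and $(3,1)$ are equally likely under every iid model. The bit that distinguishes them is therefore exactly fair, and no later compression can gain anything from it. It can stay in a fixed memory cell while we work on the rest of the description. In a long block of flows, almost all the information can be put into such bits.

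Early in the epoch the memory has room to spare, so a coarse and cheap code suffices. As the memory fills, we switch to finer codes. These cost more per packet but serve very few packets. The difficulty is that the number of switches is unbounded, so we cannot afford to read the memory at each switch. We construct the codes so that each inherits the fair bits of its predecessor \emph{without reading them}. The total cost of all switches is then $O(n)$.

Several ingredients come from earlier work. Extracting fair bits from a type class is due to Elias \cite{Elias}. Lemma \ref{lem:page} adapts the spillover representation of P\u atra\c scu \cite{Patrascu} and the adapters of \cite{LLYZ} to weighted countable alphabets. Merging neighbors on overflow is used in SALSA \cite{SALSA}. Constant amortized cost in a nearly full memory has a precedent in open addressing \cite{FKK}. What is new is the nested family of codes and the schedule that moves between them.

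\section{Counters: Basic definitions}

Logarithms are to base $2$, and $\naturals=\{0,1,2,\dots\}$. A \emph{stream} is a finite sequence of packets, each labeled by a flow $i\in[n]$. We write $x\in\naturals^n$ for the current counts and $X\in\naturals^n$ for the final ones.

\begin{definition}
A \emph{counter architecture} consists of $m$ one-bit cells, an initial state, and an update procedure and a query procedure for each flow. An update reads and writes cells adaptively. A query only reads. Each read or write is a \emph{probe}. Nothing except the cells is retained between calls. The procedures may depend on a random seed, drawn once and independently of the stream.

The architecture \emph{fails} on a stream if, after some prefix, some query would not return the current count of its flow.
\end{definition}

This is the usual bit-probe model. The seed plays the role of the random graph in \cite{LMP}. Like that graph, it is not counted as memory.

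\begin{definition}
Let $X_1,\dots,X_n$ be iid with distribution $p$. A sequence of architectures has \emph{rate} $\lim m/n$. It is \emph{reliable} for $p$ if there are sets $\mathcal T_n$ with $\prob\{X\in\mathcal T_n\}\to1$ such that the failure probability tends to $0$, uniformly over streams with final counts in $\mathcal T_n$. It has \emph{bounded cost} if, on all these streams, the expected total number of probes made by updates is at most a constant times the number of packets.
\end{definition}

\subsection{Main results}

Let $G(k)=\prob\{X_1<k\}$, let $\overline G$ be the least concave majorant of $G$ on $\naturals$, and set $\bp(k)=\overline G(k+1)-\overline G(k)$. This is the construction behind Grenander's estimator \cite{Grenander}. If $p$ is non-increasing, then $\bp=p$.

\begin{thm}\label{thm:main}
Assume that $p(0)<1$ and that $\prob\{X_1\ge k\}\le Ak^{-\alpha}$ for some $A$ and some $\alpha>1$.
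\begin{enumerate}
\item[(a)] There is a reliable sequence of architectures, depending on $p$, with bounded cost and rate exactly $H(\bp)$. No call accesses more than $o(n)$ cells.
\item[(b)] Every reliable sequence, whatever its cost, has $\liminf m/n\ge H(\bp)$.
\end{enumerate}
In particular, if $p$ is non-increasing, the entropy $H(p)$ is achieved with bounded cost.
\end{thm}

The last statement covers geometric distributions and the power laws $p(k)\propto(k+1)^{-1-\alpha}$ with $\alpha>1$. If $p$ is not non-increasing, then $H(\bp)>H(p)$ by Lemma \ref{lem:majorant} below. The difference is the price of being readable during the epoch, which braids are not required to be.

Part (a) follows from a sharper statement about individual streams. Fix $a\in(0,1]$, a constant $K\ge1$, and a non-increasing distribution $\nu$ on $\naturals$ with $\nu(0)<1$ and $\sum_k\nu(k)k^{1+a}<\infty$. Let $\cX$ be its support, $\mu$ its mean and $H$ its entropy. Put
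\[
w(k)=-\log\nu(k),\qquad w(x)=\sum_iw(x_i).
\]
The function $w$ is non-decreasing, and $w(k)\ge\log(k+1)$. Call a stream \emph{admissible} if its final counts satisfy
\begin{equation}\label{eq:adm}
w(X)\le m-2\log n,\qquad \sum_iX_i^{1+a}\le Kn,\qquad\sum_i2^{w(X_i)/8}\le Kn .
\end{equation}

\begin{thm}\label{thm:streams}
There is a constant $C=C(\nu,a,K)$ with the following property. For every sufficiently large power of two $n$ and every integer $m$ with $|m-nH|\le n^{2/3}$, there is an architecture with $m$ cells such that, on every admissible stream:
\begin{enumerate}
\item[(i)] the failure probability is at most $n^{-2/3}$;
\item[(ii)] the updates make at most $Cn$ probes in total, in expectation;
\item[(iii)] for each $\tau$, a query to a uniformly random flow after $\tau$ packets makes at most $C\log^2(2+\min\{n,|\tau/n-\mu|^{-1}\})$ probes in expectation.
\end{enumerate}
\end{thm}

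We note two special cases, both for $n$ a power of two. First, let $X$ be iid with distribution $\nu$, and let $V=\Var\,w(X_1)>0$. With $m=\lceil nH+y\sqrt{nV}\rceil$, the probability that \eqref{eq:adm} is violated tends to the standard Gaussian tail at $y$. This is also the limiting error probability of the best source code with no update constraint \cite{Strassen}.

Second, let $\nu$ be Bernoulli with parameter $\theta\in(0,1/2]$. Then any subset of $[n]$ with at most $\theta n$ elements can be built by inserting its elements one at a time, in $\log\binom n{\lfloor\theta n\rfloor}+O(\log n)$ bits and with $O(n)$ expected bit probes in total.

\section{The architecture}

\subsection{Choice of the parameters}

Let $\rho=m/n$. The seed is a uniformly random ordering of the flows. A \emph{node} is a dyadic interval in this ordering. The architecture moves through \emph{levels} $t=t_0,\dots,T$, with parameters
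\begin{gather*}
P=2^t,\qquad B=P^2,\qquad D=2^P,\qquad \eta=B^{-1/40},\qquad b=\lfloor B(H-\eta)\rfloor,\\
\lambda=D^{-1/20},\qquad\delta=\lambda^{a/2},\qquad\sigma=\lambda^2 .
\end{gather*}
We add the subscript $t$ when needed. The top level $T$ is the first with $D_T\ge n$. Thus $\log n\le P_T<2\log n$, and for $t<T$ we have
\begin{equation}\label{eq:range}
D<n,\qquad\delta>n^{-1/40},\qquad\sigma>n^{-1/10}.
\end{equation}

Until Section \ref{sec:multi}, $C$ denotes a constant that depends only on $\nu,a,K$ and may change from line to line. We take $t_0$ to be a sufficiently large constant, and then $n$ sufficiently large. In particular, any fixed power of $P$ is negligible compared with any fixed positive power of $D$ or $n$.

\subsection{Layering}

A \emph{block} of level $t$ is a node with $B_t$ flows. It consists of four blocks of level $t-1$, and $b_t\ge4b_{t-1}$. The \emph{type} of a vector is the multiset of its entries.

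\begin{lemma}\label{lem:batch}
For each level $t$ there are a partition of $\cX^{B_t}$ into \emph{batches} and a map $z_t:\cX^{B_t}\to\{0,1\}^{b_t}$, injective on each batch, with the following properties. Call a batch \emph{full} if it has $2^{b_t}$ members and \emph{short} otherwise.
\begin{enumerate}
\item[(a)] All members of a batch have the same type. Each type has at most $16$ short batches.
\item[(b)] Let $t>t_0$, let $x=(x^1,\dots,x^4)$, and let $J$ be the set of $j$ for which $x^j$ lies in a full batch. The batch of $x$ determines $J$. For $j\in J$, the $j$-th segment of length $b_{t-1}$ of $z_t(x)$ equals $z_{t-1}(x^j)$. Moreover, the following two pieces of data determine each other:
\begin{itemize}
\item the batch of $x$ and the bits of $z_t(x)$ outside these segments;
\item the batches of $x^1,\dots,x^4$ and the strings $z_{t-1}(x^j)$ for $j\notin J$.
\end{itemize}
\end{enumerate}
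\end{lemma}

\begin{proof}
Start the induction at level $t_0-1$, with $b_{t_0-1}=0$ and every vector forming its own full batch.

Define the \emph{summary} of $x=(x^1,\dots,x^4)$ to consist of $J$, the batch of $x^j$ for $j\in J$, and $x^j$ itself for $j\notin J$. The summary determines the type of $x$. The vectors with a given summary correspond bijectively, through $(z_{t-1}(x^j))_{j\in J}$, to all strings of $|J|b_{t-1}$ bits.

For each type and each $J$, let $e=b_t-|J|b_{t-1}\ge0$. Divide the finitely many summaries with this type and this $J$ into lots of size $2^e$, with at most one smaller lot. A batch is the set of vectors whose summary lies in a given lot. To form $z_t(x)$, keep the segments indexed by $J$, and use the other $e$ bits for the position of the summary in its lot.

A lot of size $2^e$ gives a full batch. There are $16$ choices of $J$, which proves (a). Both pieces of data in (b) are equivalent to the summary.
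\end{proof}

We call $z_t(x_I)$ the \emph{word} of a block $I$, and call the block full or short according to its batch. At level $t$ the memory has three parts.

The \emph{header} has $2\log n-4$ cells. The \emph{fixed area} holds the word of every block in $b_t$ cells. For $t>t_0$ these are the cells of its four sub-blocks, followed by $b_t-4b_{t-1}$ further cells. The remaining cells form the \emph{variable area}, which records the batch of every block. Its size is at most
\begin{equation}\label{eq:variable}
m-nb/B\le n^{2/3}+n\eta+n/B\le2\eta n .
\end{equation}

\subsection{Phases and weights}

For $t_0\le t<T$ let $\tau_t^\pm=\lfloor(\mu\pm\delta_t)n\rfloor$. Set $\tau^-_{t_0-1}=0$ and $\tau^+_{t_0-1}=\infty$. The epoch is divided into \emph{phases} according to the number of packets seen. The possible phases are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
kind & level & packet count & sign $s$\\
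\hline
rising & $t<T$ & from $\tau^-_{t-1}$ to $\tau^-_t$ & $+1$\\
waiting & $t<T$ & from $\tau^-_t$ to $\tau^+_t$ & $0$\\
top & $T$ & from $\tau^-_{T-1}$ to $\tau^+_{T-1}$ & $0$\\
falling & $t<T$ & from $\tau^+_t$ to $\tau^+_{t-1}$ & $-1$\\
\hline
\end{tabular}
\end{center}
We begin with the rising phase of level $t_0$. At the end of the rising phase of level $t$, we count the short blocks. If their fraction exceeds $2\sqrt{\delta_t}$, we enter the waiting phase of level $t$. Otherwise we enter the rising phase of level $t+1$, or the top phase if $t+1=T$. A waiting or top phase is followed by the falling phases, down to level $t_0$. The stream may end at any point.

In a phase of level $t$ and sign $s$, put
\[
\varphi(k)=\min\{\lambda k,1\},\qquad Z=\sum_k\nu(k)2^{-s\varphi(k)},\qquad u(k)=w(k)+s\varphi(k)+\log Z .
\]
Then $\sum_k2^{-u(k)}=1$ and $|u-w|\le1$. This tilt of $w$ saves space whenever the packet count differs from $\mu n$. For $x\in\cX^B$, let $u(x)=\sum_iu(x_i)$ and
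\[
g(x)=B^{3/4}+\sum_iw(x_i)\,\ind\{x_i\ge P\}.
\]
Both depend only on the type of $x$, and $g$ is non-decreasing in each entry. The \emph{weight} of the batch $\beta$ containing $x$ is
\begin{equation}\label{eq:omega}
\omega(\beta)=D^{-2}+\begin{cases}u(x)-b&\text{if $\beta$ is full,}\\ g(x)&\text{if $\beta$ is short.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:kraft}
In every phase, $\sum_\beta2^{-\omega(\beta)}\le1$.
\end{lemma}

\begin{proof}
For a full batch, $2^{b-u(x)}$ is the sum of $2^{-u}$ over its members. These terms therefore add up to at most $1$.

A type is specified by the multiplicities of $0,\dots,P-1$ and the sorted list of its other entries. Since $\nu([P,\infty))\le1/2$, the sum of $2^{-g}$ over short batches is at most
\[
16\cdot2^{-P^{3/2}}(B+1)^P\sum_{j\ge0}\nu([P,\infty))^j\le D^{-2}/2 .
\]
The claim follows from $1+D^{-2}/2\le2^{D^{-2}}$.
\end{proof}

The loss in this inequality depends only on the current level. Nothing is inherited from lower levels, because their short batches are opened up when summaries are formed.

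\subsection{Pages}

Batches are stored using the next lemma, whose proof is deferred to Section \ref{sec:aux}.

\begin{lemma}\label{lem:page}
Let $\mathcal A$ be a countable alphabet with weights satisfying $\sum_\beta2^{-\omega(\beta)}\le1$. Let $r$ be a power of two, $F\ge3$ an integer, and $Q=\log(2rF)$. There is a representation in $F$ cells of a subset of $\mathcal A^r$ that includes every sequence of total weight at most $F-3$. It supports two operations.
\begin{enumerate}
\item[(a)] An entry $\beta$ can be read with $O(Q^2+\omega(\beta))$ probes.
\item[(b)] With $O(Q^2(1+\omega(\beta)+\omega(\beta')))$ probes, one can replace an entry $\beta$ by $\beta'$, or find, without writing, that the new sequence is not representable.
\end{enumerate}
The implied constants are absolute.
\end{lemma}

Consider a level $t<T$. We reserve $n/D$ cells of the variable area for marks, one for each node with more than $D$ flows. The rest is divided equally, rounding down, among the nodes with $D$ flows. A node with $L\ge D$ flows owns the cells given to the nodes of size $D$ that it contains. By \eqref{eq:range}, their number $F_L$ satisfies
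\begin{equation}\label{eq:capacity}
F_L-3\ge L\Big(\rho-\frac bB-\frac{2\log n}n-\frac5D\Big)\ge L\Big(\rho-\frac bB-\sigma\Big)>0 .
\end{equation}
The node \emph{overflows} when the batches of its blocks have total weight above $F_L-3$.

At any time the flows are partitioned into nodes called \emph{pages}. Each page stores its sequence of batches in the cells it owns, using Lemma \ref{lem:page}. A phase starts with pages of size $D$. Whenever the sequence of a page is not representable, its parent becomes a page and absorbs all pages below it. This step is repeated as often as necessary. Making a node of size $L$ into a page costs $O(L)$ probes, and happens only if one of its two children overflows. A node is marked when it is contained in a page, so the page of a flow is found by following marks upward.

In the top phase the root is the only page and owns the whole variable area. In any phase, if the sequence at the root is not representable, we set a failure flag and ignore the remaining packets.

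\subsection{Update and recovery}

The header holds the failure flag, the level in unary, the kind of phase, and a binary timer of $\log n+O(1)$ bits. The timer is initialized so that it wraps around at the end of the phase, and is unused in the last falling phase. Over a phase it costs $O(1)$ probes per packet, plus $O(\log n)$. The initial state represents $x=0$ in the first phase.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{UPDATE ({\sc input}: flow index $i$)}\\
\hline
1:& Read the level and the kind of phase. Find the block $I$ and the page of $i$.\\
2:& Read the batch and the word of $I$, and recover $x_I$.\\
3:& Increment $x_i$ and write the new word of $I$.\\
4:& Replace the batch of $I$, merging pages if necessary.\\
5:& Increment the timer. If it wraps around, change phase.\\
\hline
\end{tabular}
\end{center}
A query consists of steps 1 and 2. It is correct unless the failure flag is set.

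To change phase, we read the variable area and obtain every batch. In particular, we learn which blocks are short. If the level does not change, we just rewrite the variable area using the new weights.

To go from level $t$ to $t+1$, we also read the words of the short blocks. By Lemma \ref{lem:batch}(b), this determines the new batches and all bits of the new words that are not already in place. To go from $t+1$ to $t$, we use Lemma \ref{lem:batch}(b) in the other direction. In both cases \emph{the words of full blocks of level $t$ are neither read nor written}. By \eqref{eq:variable}, a change of phase therefore costs
\begin{equation}\label{eq:change}
O(\eta_tn+b_tN_t)
\end{equation}
probes. Here $t$ is the lower of the two levels, and $N_t$ is the current number of short blocks of level $t$. The second term is absent if the level does not change.

\section{Analysis of one phase}

Throughout this section we fix an admissible stream and one of the possible phases, of level $t$, whose starting time the stream reaches. The only randomness is the ordering of the flows. Every block is distributed as a uniformly random ordered $B$-tuple $I$ of distinct flows. By \eqref{eq:adm} and convexity, for each $j\ge1$,
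\begin{equation}\label{eq:moments}
\E\,w(X_I)^j\le\frac{B^j}n\sum_iw(X_i)^j\le C_jB^j .
\end{equation}

\begin{lemma}\label{lem:var}
For any function $f$ of a tuple and any $r$ distinct blocks,
\[
\Var\big(f(I_1)+\dots+f(I_r)\big)\le3rB\,\Var f(I).
\]
\end{lemma}

\begin{proof}
Assume $\E f=0$, and let $I,I'$ be independent uniform tuples. Given either one, they intersect with probability at most $B^2/n\le1/2$. Since $2|f(I)f(I')|\le f(I)^2+f(I')^2$, this event contributes at most $(B^2/n)\Var f$ in absolute value to $\E f(I)f(I')=0$. Conditioned on being disjoint, $I$ and $I'$ are distributed as two distinct blocks. Their covariance is thus at most $2(B^2/n)\Var f$. Summing and using $rB\le n$ gives the claim.
\end{proof}

Next we bound $u(x_i)$ throughout the phase by numbers $v_i$ that do not depend on the seed. For $y\ge0$ and $s=\pm1$,
\[
2^{-s\min\{y,1\}}\le1-sy\ln2+y^{1+a}.
\]
For $y\le1$ this follows from Taylor's formula, and for $y\ge1$ it is immediate. Hence $\log Z\le-s\lambda\mu+C\lambda^{1+a}$.

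In a rising phase, let $x^*$ be the last count vector of the phase. Then $\sum_i\varphi(x_i^*)\le\lambda(\mu-\delta)n$. In a falling phase, let $x^*$ be the first count vector. Since $\varphi(k)\ge\lambda k-(\lambda k)^{1+a}$, condition \eqref{eq:adm} gives $\sum_i\varphi(x_i^*)\ge\lambda(\mu+\delta)n-C\lambda^{1+a}n$. In both cases
\[
\frac1n\sum_i\big(w(X_i)+s\varphi(x^*_i)+\log Z\big)\le\rho-\lambda\delta+C\lambda^{1+a}\le\rho-3\sigma,
\]
because $\lambda\delta=\lambda^{1+a/2}$. Define
\[
v_i=w(X_i)+s\varphi(x^*_i)+\log Z+d,
\]
where $d\ge0$ is chosen to make the average of the $v_i$ equal to $\rho-3\sigma$. In a waiting or top phase, define $v_i=w(X_i)+d$, with $d\ge0$ chosen so that $\sum_iv_i=m-2\log n$.

In all cases $u(x_i)\le v_i$ throughout the phase. Also $|v_i-d-w(X_i)|\le1$ and $d\le C$, and the average of the $v_i$ is at least $H-\eta/2$. Write
\[
v(I)=\sum_{i\in I}v_i,\qquad\Gamma(I)=b+g(X_I)-v(I).
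\]
By \eqref{eq:omega}, at every time in the phase the batch $\beta$ of block $I$ satisfies
\begin{equation}\label{eq:envelope}
b+\omega(\beta)-D^{-2}\le\begin{cases}v(I)&\text{if $\beta$ is full,}\\ v(I)+\Gamma(I)&\text{if $\beta$ is short.}\end{cases}
\end{equation}
The next lemma shows that the second bound is almost always the smaller one.

\begin{lemma}\label{lem:gamma}
We have $\prob\{\Gamma>-\eta B/8\}\le D^{-2}$ and $\E\,\Gamma_+\le D^{-2}$, where $\Gamma_+=\max\{\Gamma,0\}$.
\end{lemma}

\begin{proof}
If $k\ge P$, then $w(k)\ge\log P$, so $w(k)\le C2^{w(k)/16}\le CB^{-1/32}2^{w(k)/8}$. By \eqref{eq:adm},
\[
\E\,\Gamma\le B(H-\eta)+B^{3/4}+CB^{31/32}-B(H-\eta/2)\le-\eta B/4 .
\]
Up to a constant, $\Gamma$ is the sum over $I$ of $f_i=w(X_i)\ind\{X_i\ge P\}-(v_i-d)$, and $|f_i|\le w(X_i)+1$. For a uniform index $i$, the last condition in \eqref{eq:adm} gives $\E e^{\theta(f_i-\E f_i)}\le e^{C_0\theta^2}$ for $0\le\theta\le1/20$, with $C_0=C_0(K)\ge1$.

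Hoeffding \cite[Theorem 4]{Hoeffding} proved that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Therefore $\E e^{\theta\Gamma}\le e^{-\theta\eta B/4+C_0\theta^2B}$. Take $\theta=\eta/(16C_0)$. Markov's inequality and the bound $\Gamma_+\le e^{\theta\Gamma}/\theta$ show that both quantities in the lemma are at most $\theta^{-1}e^{-\theta\eta B/16}$. Since $\eta^2B=P^{1.9}$, this is less than $2^{-2P}=D^{-2}$.
\end{proof}

\begin{lemma}\label{lem:overflow}
Let $t<T$, and fix a node with $L\ge D$ flows. The probability that the phase takes place and the node overflows during it is at most $L^{-3/4}$. For the top phase and the root, this probability is at most $1/n$.
\end{lemma}

\begin{proof}
Consider the top phase first. By Lemma \ref{lem:gamma}, with probability at least $1-nD^{-2}\ge1-1/n$ every block has $\Gamma\le0$. Then \eqref{eq:envelope} bounds the total weight at all times by $m-2\log n-nb/B+1$. This is three less than the size of the variable area.

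Now let $t<T$. We look for a function $\Phi(I)$ that bounds the left side of \eqref{eq:envelope} throughout the phase and satisfies
\begin{equation}\label{eq:Phi}
\E\,\Phi\le B(\rho-3\sigma)+D^{-2},\qquad|\Phi(I)|\le C(B+w(X_I)).
\end{equation}
In a rising or falling phase, $\Phi=v+\Gamma_+$ works by Lemma \ref{lem:gamma}.

For a waiting phase, let $\kappa$ be the probability that a uniform tuple is short at time $\tau_t^-$. This number depends only on the stream. Suppose $\kappa<\sqrt\delta$. The phase takes place only if the fraction of short blocks exceeds its mean by $\sqrt\delta$. By Lemma \ref{lem:var} and Chebyshev's inequality, this has probability at most $3B^2/(\delta n)\le n^{-3/4}$, and we are done.

Suppose instead $\kappa\ge\sqrt\delta$. Let $\mathcal E$ be the event that $I$ is short at time $\tau_t^-$, receives no packet during the phase, and has $\Gamma(I)\le-\eta B/8$. The phase contains at most $3\delta n$ packets, so
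\[
\prob(\mathcal E)\ge\sqrt\delta-3\delta B-D^{-2}\ge\sqrt\delta/2 .
\]
On $\mathcal E$ the block stays short. Thus $\Phi=v+\Gamma_+-(\eta B/8)\ind_{\mathcal E}$ bounds the left side of \eqref{eq:envelope}. Its mean is at most $B\rho+D^{-2}-\eta B\sqrt\delta/16$. Since $\eta\sqrt\delta\ge48\sigma$, it satisfies \eqref{eq:Phi}.

Finally, let $r=L/B$ be the number of blocks in the node. If the node overflows, then by \eqref{eq:capacity} the sum of $\Phi$ over its blocks exceeds $L(\rho-\sigma)-rD^{-2}$. By \eqref{eq:Phi}, the sum then exceeds its mean by at least $2\sigma L-2rD^{-2}\ge\sigma L$. We have $\Var\,\Phi\le CB^2$ by \eqref{eq:moments}. Lemma \ref{lem:var} and Chebyshev's inequality bound the probability by
\[
\frac{CLB^2}{(\sigma L)^2}=\frac{CB^2D^{1/5}}L\le\frac{D^{1/4}}L\le L^{-3/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
Suppose the phase contains at most $\epsilon n$ packets, where $\epsilon>0$. Excluding changes of phase, its updates make at most
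\[
Cn\big(P^8\sqrt\epsilon+D^{-3/4}\big)+C\log n
\]
probes in expectation. A query to a uniformly random flow at a given time in the phase makes at most $CP^2$ probes in expectation. Both costs are taken to be zero if the phase does not take place.
\end{lemma}

\begin{proof}
A node of size $L>D$ becomes a page at most once in the phase. By Lemma \ref{lem:overflow} applied to its children, this has probability at most $4L^{-3/4}$. There are $n/L$ such nodes and each costs $O(L)$. Summing over the powers of two $L>D$, merges cost at most $CnD^{-3/4}$ in expectation.

Let $L_i$ be the size of the page of flow $i$ at the end of the phase. For uniform $i$ and $L>D$, the same bound gives $\prob\{L_i=L\}\le4L^{-3/4}$. Hence, for each $j\ge1$,
\begin{equation}\label{eq:logL}
\E(\log L_i)^j\le C_jP^j .
\end{equation}
This also holds in the top phase, where $\log L_i=\log n\le P$.

Let $I(i)$ be the block of $i$. Its batch always has weight at most $w(X_{I(i)})+2B$. By Lemma \ref{lem:page}(a), a query to $i$ costs at most $C(\log^2L_i+B+w(X_{I(i)}))$. The claim about queries now follows from \eqref{eq:moments} and \eqref{eq:logL}.

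By Lemma \ref{lem:page}(b), and apart from merges and the additive $O(\log n)$ for the timer, each packet of flow $i$ costs at most
\[
c_i=C(\log L_i)^2\big(B+w(X_{I(i)})\big).
\]
The Cauchy--Schwarz inequality, \eqref{eq:moments} and \eqref{eq:logL} give $\sum_i\E c_i^j\le C_jnP^{4j}$ for each $j\ge1$. Let $n_i\le X_i$ be the number of packets of flow $i$ in the phase. Since $c_i\le\epsilon^{-1/2}+\epsilon^{1/2}c_i^2$, H\"older's inequality and \eqref{eq:adm} yield
\[
\E\sum_in_ic_i\le\sqrt\epsilon\,n+\sqrt\epsilon\,\Big(\sum_iX_i^{1+a}\Big)^{\frac1{1+a}}\Big(\sum_i\E c_i^{2(1+a)/a}\Big)^{\frac a{1+a}}\le CnP^8\sqrt\epsilon .\qedhere
\]
\end{proof}

\section{Analysis of the whole epoch and proof of the theorems}\label{sec:multi}

\begin{proof}[Proof of Theorem \ref{thm:streams}]
There are at most $3T=O(\log\log n)$ possible phases. The architecture fails only if the root overflows in one of them. By Lemma \ref{lem:overflow}, this has probability at most $3Tn^{-3/4}\le n^{-2/3}$, which proves (i).

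For (ii), consider first the changes of phase. We move from level $t$ to $t+1$ only when $N_t\le2\sqrt{\delta_t}\,n/B_t$. At most $3\delta_tn$ packets arrive before we move back, and each affects one block of level $t$. So $N_t\le5\sqrt{\delta_t}\,n$ in both directions. Each $t$ is the lower level of at most two changes. By \eqref{eq:change}, all changes together cost at most
\[
Cn\sum_{t\ge t_0}\big(\eta_t+B_t\sqrt{\delta_t}\big).
\]

A phase of level $t_0$ contains at most $Kn$ packets. A phase of level $t>t_0$ contains at most $3\delta_{t-1}n$. By Lemma \ref{lem:cost}, the remaining expected cost is at most
\[
CnP_{t_0}^8+Cn\sum_{t>t_0}\big(P_t^8\sqrt{\delta_{t-1}}+D_t^{-3/4}\big)+CT\log n .
\]
Both series converge, since $\eta_t=4^{-t/40}$ and $\delta_t=2^{-a2^t/40}$. This proves (ii).

For (iii), let $t$ be the highest level of a possible phase containing time $\tau$. Summing the query bound of Lemma \ref{lem:cost} over the possible phases of level at most $t$ gives $CP_t^2$. If $t=t_0$, this is a constant. Otherwise $|\tau/n-\mu|\le2\delta_{t-1}$ and $P_t=(80/a)\log(1/\delta_{t-1})$. Together with $P_t<2\log n$, this gives the stated bound.
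\end{proof}

We need the following properties of $\bp$, proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:majorant}
Let $p$ have finite mean. Then $\bp$ is a non-increasing distribution, stochastically smaller than $p$. The random variable $\bp(X_1)$ has the same law whether $X_1$ is drawn from $p$ or from $\bp$. In particular, $H(\bp)=-\sum_kp(k)\log\bp(k)\ge H(p)$, with equality only if $\bp=p$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Take $\nu=\bp$ and $a\in(0,1]$ with $1+a<\alpha$. By Lemma \ref{lem:majorant}, $\nu$ satisfies the hypotheses of Theorem \ref{thm:streams}, and $\E w(X_1)=H(\bp)=H$. Monotonicity gives $\nu(k)\le2\mu/(k(k+1))$ for $k\ge1$. Hence $\E2^{w(X_1)/8}=\sum_k\nu(k)^{7/8}<\infty$. Choose $K$ larger than this number and than $\E X_1^{1+a}$.

For $n'$ a power of two, apply Theorem \ref{thm:streams} with $\lfloor n'H+(n')^{2/3}\rfloor$ cells. By Chebyshev's inequality and the law of large numbers, $n'$ iid flow sizes violate \eqref{eq:adm} with probability $\gamma(n')\to0$.

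For general $n$, choose a power of two $n'$ such that $n/n'\to\infty$ slowly enough that
\[
(n/n')\big(\gamma(n')+(n')^{-2/3}\big)\to0 .
\]
Split the flows into $\lceil n/n'\rceil$ groups and count each group separately. Complete the last group with flows of size zero. This does no harm, because the conditions \eqref{eq:adm} are preserved when counts decrease.

Let $\mathcal T_n$ consist of the vectors for which every group satisfies \eqref{eq:adm} and $\sum_iX_i\ge n\E X_1/2$. Its probability tends to $1$. On $\mathcal T_n$ the failure probability tends to $0$, and the expected cost is $O(n)=O(\sum_iX_i)$. The memory has $nH+o(n)$ cells, and each call accesses only one group.

(b) By Lemma \ref{lem:majorant}, we can couple $X$ with a vector $X'\le X$ whose entries are iid with distribution $\bp$. Present the packets of $X'$ first, and then those of $X-X'$. For a reliable sequence, the queries made after the first part return $X'$ with probability tending to $1$.

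For each value of the seed, the queries can return at most $2^m$ different vectors. With $w=-\log\bp$ and any $\epsilon>0$, the probability that $X'$ is among them is at most $\prob\{w(X')\le m+\epsilon n\}+2^{-\epsilon n}$. The law of large numbers then forces $\liminf m/n\ge H(\bp)-\epsilon$.
\end{proof}

\section{Some auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:majorant}]
We have $G(k)\le\overline G(k)\le\min\{k,1\}$. So $\overline G$ rises from $0$ to $1$ with non-increasing, non-negative increments. The inequality $\overline G\ge G$ is the stochastic ordering.

If $\bp(k-1)>\bp(k)$, then $\overline G(k)=G(k)$. Otherwise, lowering $\overline G(k)$ slightly would give a smaller concave majorant. Thus every maximal interval on which $\bp$ is constant and positive has the same mass under $p$ and $\bp$. These masses add up to $1$, which proves the statement about $\bp(X_1)$. The last assertion follows from Gibbs' inequality.
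\end{proof}

The next lemma lets us concatenate two strings so that few bits move when their lengths change. It is a version of the adapter in \cite[Lemma 2.1]{LLYZ}.

\begin{lemma}\label{lem:adapter}
Fix $F\ge2$. For integers $j_1,j_2\ge0$ with $j_1+j_2\le F$, there are bijections $\psi_{j_1,j_2}$ from the integers in $[0,j_2)$ to those in $[j_1,j_1+j_2)$ with the following property. The maps $\psi_{j_1,j_2}$ and $\psi_{j_1',j_2'}$ disagree on $O((|j_1-j_1'|+|j_2-j_2'|)\log F)$ points of their common domain.
\end{lemma}

\begin{proof}
Call the points of the two intervals sources and targets. The intervals have equal length. So in any residue class modulo $2^k$, the numbers of sources and of targets differ by at most one.

Process $k=\lceil\log F\rceil,\dots,0$. In each class modulo $2^k$, match an unmatched source to an unmatched target if both exist. We claim that each class is left with at most one unmatched point. At the first step, a class has at most one source and one target. Later, it inherits at most two unmatched points from its two subclasses, and these cannot be of the same kind. This proves the claim. At $k=0$ the two counts are equal, so no point remains.

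The pair matched in a class depends only on the sources and targets in that class. Changing the lengths adds or removes at most $2(|j_1-j_1'|+|j_2-j_2'|)$ points. Each lies in $O(\log F)$ classes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:page}]
Let $\Lambda$ be the least positive integer with
\[
\zeta:=(rF+1)(\Lambda+2)2^{-\Lambda}\le\frac1{4r}.
\]
Then $\Lambda=O(Q)$. There are at most $2^F$ sequences of weight at most $F-3$. If $F<\Lambda+2$, we store the index of the sequence and access all cells in each operation. Assume from now on that $F\ge\Lambda+2$.

Round each letter's weight up to a multiple of $1/r$. This increases the weight of a sequence by at most $1$. We will represent all sequences of rounded weight at most $F-2$. Let $j(W)=\max\{\lfloor W\rfloor-\Lambda,0\}$.

\emph{Encoding.} For $k=0,\dots,\log r$, we encode each sequence of length $2^k$ and rounded weight $W\le F$ injectively as a \emph{label} and a string of $j(W)$ bits. The label determines $W$. Let
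\[
S_k=\sum_{\text{labels at height }k}2^{j(W)-W}.
\]

For $k=0$, divide the finitely many letters of each weight $W$ into lots of size $2^{j(W)}$, with at most one smaller lot. The label is the lot, and the string is the position in the lot. Complete lots contribute at most $1$ to $S_0$. A smaller lot occurs only if $j(W)>0$, and then contributes at most $2^{-\Lambda}$. There are at most $rF+1$ values of $W$, so $S_0\le1+\zeta$.

For the inductive step, consider a pair of labels with weights $W_1,W_2$ and $W=W_1+W_2\le F$. Write $j_1=j(W_1)$ and $j_2=j(W_2)$. The integer $e=j(W)-j_1-j_2$ lies in $[0,\Lambda+1]$. Divide the pairs with given $(W,e)$ into lots of size $2^e$, with at most one smaller lot. The new label is the lot. The new string holds the left string in positions $[0,j_1)$, then the right string placed according to $\psi_{j_1,j_2}$, and finally $e$ \emph{selector} bits giving the position of the pair in its lot.

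A complete lot contributes to $S_{k+1}$ exactly what its pairs contribute to $S_k^2$. A smaller lot has $e>0$, hence $j(W)>0$, and contributes at most $2^{-\Lambda}$. Therefore $S_{k+1}\le S_k^2+\zeta$. By induction,
\[
S_k\le(1+\zeta)^{2^{k+1}-1}\le\exp(2r\zeta)<2 .
\]
Every label contributes more than $2^{-\Lambda-1}$, so there are fewer than $2^{\Lambda+2}$ labels at the root. Store the root label in the first $\Lambda+2$ cells, followed by the root string. If $W\le F-2$, this takes $\max\{\Lambda+2,\lfloor W\rfloor+2\}\le F$ cells.

\emph{Reading.} Read the root label and descend toward the required entry. At each vertex the label determines $W$ and $e$, and the selector bits then determine the labels of both children. The addresses of these bits are computed by composing the maps $\psi$ along the path, all of whose lengths are already known. At the leaf we read at most $\omega(\beta)+1$ bits. The total is $O(Q^2+\omega(\beta))$.

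\emph{Replacing.} First read the entry. We now know the labels on the path and those of their siblings. If the new rounded weight exceeds $F-2$, report this and stop. Otherwise compute, from the leaf upward, the new leaf string, selector bits and root label. They amount to $O(Q^2+\omega(\beta'))$ bits.

Every other stored bit keeps its value but may change its address. Consider a bit that moves, and the lowest vertex on the path in whose string its position changes. Its position in the child's string is unchanged. It must therefore belong to the right child, at a position where the old and new maps $\psi$ disagree. Every length on the path changes by at most $\omega(\beta)+\omega(\beta')+2$. By Lemma \ref{lem:adapter}, the number of moving bits is
\[
O\big((1+\omega(\beta)+\omega(\beta'))\log F\log r\big).
\]
Their old and new addresses are determined by the known lengths. We read all of them, and then write them, together with the new bits, at their new addresses.
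\end{proof}

\end{document}
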